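\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Avoiding Spurious Local Minima When Training to Estimate the Optimal Values of Subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimator of optimal values can be trained by penalizing its deviations from the optimality equations.
We show that the total absolute deviation can have spurious local minima even in a one-parameter model that contains the optimal value function.
We then determine, for every finite deterministic recursion, exactly which weights on the positive and negative deviations eliminate such minima in all convex models.
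For $n$ binary variables, a simple reweighting gives every local minimum, in any convex model, an error of at most $n+1$ times the least total deviation in the model.
No sum of penalties of the deviations achieves a smaller factor.
For the quality of the generated solution, the infimum of the achievable factors is $n(n-1)/2$.
\end{abstract}

\section{Introduction}
Suppose a function $f:\{0,1\}^n\to\bbR$ is drawn from a probability distribution and has to be maximized.
Fixing $x_n,x_{n-1},\ldots,x_1$ in turn produces a binary tree of sub-instances.
Let $V$ assign an estimate of the optimal value to each of them, and let $V$ be exact at the leaves.
The {\em deviation} $\delta_s(V)$ at a sub-instance $s$ is the larger of the estimates of its two children minus the estimate of $s$.

Megiddo, Wasserkrug, Davidovich and Shtern \cite{mwds} proved that the expected error $\Phi(V)$ at the root is at most
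$\Psi(V)=\EE\sum_s|\delta_s(V)|$.
They proposed to minimize $\Psi$ by stochastic gradient steps, which requires no solved instances.
However, $\Psi$ is not convex, and gradient steps may stop at a local minimum.
We ask what a local minimum is worth, and how the deviations should be penalized if every local minimum is to be good.

Gradient descent on deviations, also called Bellman residuals, goes back to Baird \cite{baird}.
Minimizing the residual over a linear model is NP-hard in general \cite{petrik}, and local methods based on differences of convex functions were developed in \cite{piot}.
The closest work is that of Lee and Yang \cite{lee} on the squared residual.
They characterize its stationary points in linear models and prove uniqueness for look-up tables.
They also control global minimizers and a local minimizer near the optimal value function, but at other stationary points their bounds depend on the loss attained there.
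Guarantees for all local optima are known for a different objective, the value of a policy \cite{scherrer}, and a different training method, fitted value iteration, is analyzed in \cite{dswm}.
We are not aware of an earlier guarantee for all local minima of a loss built from these deviations that holds in arbitrary linear models.

The answer depends on treating the two signs of a deviation differently.
Denote $z^+=\max\{z,0\}$ and $z^-=(-z)^+$, let $d(s)$ be the number of variables fixed in $s$, and define
\begin{equation}\label{eq:Lambda}
\Lambda(V)=\Psi(V)+\EE\sum_s d(s)\,\delta_s^+(V)~.
\end{equation}
We prove that every local minimum $V$ of $\Lambda$ over any convex set $\mathcal C$ of estimators satisfies
\[ \Phi(V)\le (n+1)\inf_{U\in\mathcal C}\Psi(U)~. \]
For $n\ge2$ no sum of penalties does better, and $\Psi$ itself admits no finite factor.
These facts follow from a formula for the best factor of every weighting (Theorem \ref{th:ratio}).
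When the model contains the optimal value function, we give a necessary and sufficient condition for the absence of spurious local minima that applies to all finite deterministic recursions (Theorem \ref{th:cut}).
It reveals a role for the multiplicities $\alpha_H$ that arise in \cite{mwds} for independent sets.
They can be dropped from the error bound, but in general they cannot be reduced in the loss without creating spurious local minima.

\section{Penalizing deviations from the optimality equations}
\begin{definition}\rm
A {\em recursion} is a finite acyclic directed graph with a root $o$ from which all nodes are reachable.
Nodes without children are {\em terminal}, and $N\ni o$ is the set of the other nodes.
An {\em instance} assigns a real reward $r(s,c)$ to every arc.
A {\em value function} is a real function $V$ on the nodes that vanishes on the terminals.
Its deviation at $s\in N$ is
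\[ \delta_s(V)=\max_c\big\{r(s,c)+V(c)\big\}-V(s)~, \]
and a child that attains the maximum is called {\em greedy}.
\end{definition}
The optimal value function $V^*$ is the unique one whose deviations all vanish.
We fix a child $c^*(s)$ that is greedy for $V^*$.
Sums over nodes range over $N$, and $t\succeq s$ means that $t$ is reachable from $s$, including $t=s$.

Denote by $T_n$ the complete binary tree of height $n$.
A function $f$ gives an instance on $T_n$ by placing the reward $f(x)$ on the last arc of the path $x$.
Conversely, arbitrary rewards on $T_n$ can be moved to the last arcs.
If the reward accumulated on the way to $s$ is added to $V(s)$ for $s\in N$, then no deviation, error or greedy choice changes.
Thus, instances on $T_n$ are the same as functions of $n$ binary variables.

To avoid questions of integrability, distributions over instances have finite support.
A value function is then specified for every instance in the support, and a {\em model} is a set of such functions.
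Denote
\[ \Phi(V)=\EE\,\big|V(o)-V^*(o)\big|~,\qquad \Psi(V)=\EE\sum_s|\delta_s(V)|~. \]
A solution is generated by following greedy children from the root.
Denote by $R(V)$ the expected difference between $V^*(o)$ and the total reward of this solution, with ties broken in the worst way.

We will use the following standard telescoping bounds, which imply $\Phi\le\Psi$.
\begin{prop}\label{pr:path}
For an instance and a value function $V$, let $e=V-V^*$ and let $\pi(s)$ be a greedy child of $s$. Then
\begin{gather}
e(c^*(s))-e(s)~\le~\delta_s(V)~\le~ e(\pi(s))-e(s)~,\label{eq:step}\\
-\sum_{t\succeq s}\delta_t^+(V)~\le~ e(s)~\le~\sum_{t\succeq s}\delta_t^-(V)-\delta_s^+(V)~.\label{eq:path}
\end{gather}
\end{prop}
\begin{proof}
We have $r(s,c)\le V^*(s)-V^*(c)$, with equality for $c=c^*(s)$. This gives (\ref{eq:step}).
For (\ref{eq:path}), sum the first inequality of (\ref{eq:step}) along the path from $s$ that follows $c^*$, and the second along the path that follows $\pi$.
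\end{proof}

\begin{definition}\rm
A {\em penalty} is a locally Lipschitz function $\ell:\bbR\to\bbR$ with $\ell(0)=0$ that is continuously differentiable, with $z\ell'(z)>0$, for $z\ne0$.
A {\em loss} is a function $L(V)=\EE\sum_s\ell_s(\delta_s(V))$, where the penalty $\ell_s$ may depend on the node but not on the instance.
Its {\em weights} are
\[ u_s=\inf_{x>0}\ell_s'(x)~,\qquad w_s=\inf_{x>0}|\ell_s'(-x)|~. \]
It is a {\em two-slope loss} if $\ell_s(z)=u_sz^++w_sz^-$ for every $s$.
It is {\em benign} if, for every distribution and every convex model that contains $V^*$, the only local minimum of $L$ in the model is $V^*$.
\end{definition}

\begin{remark}\label{rem:ex}\rm
The loss $\Psi$ is not benign, even for the objective $4x_1+3x_2+2x_3$.
Let $(c_1,c_2,c_3)=(4,3,2)$, and let $s_k$ be the node of $T_3$ that has $k$ free variables and all the others fixed to $1$.
Let $V_\theta(s_k)=V^*(s_k)-\theta c_k$ for $k=1,2,3$, and let $V_\theta=V^*$ elsewhere.
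The only nonzero deviations are $4\theta$ at $s_1$ and
$\theta c_k-\min\{c_k,\theta c_{k-1}\}$ at $s_k$, $k=2,3$. Hence
\[ \Psi(V_\theta)=4\theta+5\,|\theta-1|\qquad(\theta\ge 3/4)~. \]
Although $V_0=V^*$, there is a strict local minimum at $\theta=1$.
There, both the estimate and the value of the generated solution are $7$ instead of $9$.
Since the minimum is strict, every sufficiently accurate smoothing of $\Psi$ has a local minimum nearby.
\end{remark}

\section{Losses without spurious local minima}
\subsection{Test instances}
A {\em cut} is a set $S$ of nodes that contains all the terminals or none of them.
It determines three subsets of $N$:
\begin{align*}
A(S)&=\{s\in S:\mbox{no child of $s$ is in $S$}\}~,\\
B(S)&=\{s\notin S:\mbox{all the children of $s$ are in $S$}\}~,\\
M(S)&=\{s\notin S:\mbox{some but not all the children of $s$ are in $S$}\}~.
\end{align*}

Given a cut $S$, a number $x>0$ and a small $\eta>0$, we construct a {\em test instance} and a value function $Z$.
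Let $h(s)$ be the length of a longest path from $s$.
Let $\chi=1$ if $S$ contains the terminals and $\chi=0$ otherwise, and put
\[ Z=x\,(\one_S-\chi)+\eta\,h~. \]
For every $s\in N$ choose a child $\pi(s)$, in $S$ if possible.
If $s\notin M(S)$, set $r(s,\pi(s))=0$.
If $s\in M(S)$, choose also a child $c\notin S$ and set
\[ r(s,c)=0~,\qquad r(s,\pi(s))=Z(s)-Z(\pi(s))-\eta/2=-x+O(\eta)~. \]
All the remaining arcs get the reward $-3x$.

\begin{prop}\label{pr:test}
For small $\eta$, the test instance has $V^*=0$, and $\pi(s)$ is the unique greedy child of $s$ for $Z$.
For every loss $L$, the function $t\mapsto L(tZ)$ has a derivative $\lambda$ at $t=1$, and as $\eta\to0$,
\[ \frac{\lambda}{x}~\le~\sum_{s\in A(S)}|\ell_s'(-x)|+\sum_{s\in B(S)}\ell_s'(x)-\sum_{s\in M(S)}w_s+o(1)~. \]
\end{prop}
\begin{proof}
The largest reward at every node is $0$, so $V^*=0$.
An arc of reward $-3x$ is not greedy, because the values of $Z$ differ by at most $x+O(\eta)$.
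For $s\in M(S)$,
\[ r(s,\pi(s))+Z(\pi(s))=Z(s)-\eta/2>Z(s)-\eta\ge Z(c)~. \]
This proves the claim about $\pi$.
Denote $D_s=Z(\pi(s))-Z(s)$.
Then $\delta_s(Z)=-\eta/2$ on $M(S)$, and $\delta_s(Z)=D_s\neq0$ elsewhere.
Hence $\lambda$ exists and equals $\sum_s\ell_s'(\delta_s(Z))D_s$.
Up to $O(\eta)$, the value of $D_s$ is $-x$ on $A(S)$, $x$ on $B(S)\cup M(S)$, and $0$ elsewhere.
The bound follows, since $\ell_s'(-\eta/2)\le-w_s$ and $\ell_s'$ is bounded near $0$.
\end{proof}

\subsection{The cut condition}
For a cut $S$, denote
\[ \Gamma(S)=\sum_{s\in A(S)}w_s+\sum_{s\in B(S)}u_s-\sum_{s\in M(S)}w_s~. \]
\begin{theorem}\label{th:cut}
For every recursion and every two-slope loss $L$, the following are equivalent:
\begin{enumerate}
\item[(i)] $L$ is benign.
\item[(ii)] For every single instance, $L$ has no local minimum other than $V^*$ on any line through $V^*$.
\item[(iii)] $\Gamma(S)\ge0$ for every cut $S$.
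\end{enumerate}
\end{theorem}
\begin{proof}
Clearly, (i) implies (ii).

Suppose $\Gamma(S)<0$. By Proposition \ref{pr:test}, for some test instance $L(tZ)$ has a negative derivative at $t=1$.
By (\ref{eq:path}), $L(tZ)\to\infty$ as $t\to\infty$.
Hence there is a local minimum at some $t>1$. Thus, (ii) implies (iii).

Assume (iii). To obtain (i), it suffices to show that for every instance and every value function $Z\ne0$, the piecewise-linear function $t\mapsto L(V^*+tZ)$ is strictly increasing for $t>0$.
For all but finitely many $t$, each $s$ has a child $\pi(s)$ that stays greedy near $t$, and $\delta_s$ is either nonzero at $t$ or identically zero near $t$.
Fix such a $t$.
Let $\sigma_s$ be $u_s$, $-w_s$ or $0$ according as $\delta_s$ is positive, negative or zero.
Every set $S_y=\{s:Z(s)>y\}$ is a cut, and the derivative at $t$ equals
\[ \sum_s\sigma_s\big(Z(\pi(s))-Z(s)\big)
=\int_{\bbR}\ \sum_s\sigma_s\big(\one_{S_y}(\pi(s))-\one_{S_y}(s)\big)\,dy~. \]
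We examine the terms of the integrand, using (\ref{eq:step}) with $e=tZ$.

First, let $s\in S_y$. If $\pi(s)\in S_y$, the term is $0$.
Otherwise $\delta_s<0$ and the term is $w_s$. This is always the case for $s\in A(S_y)$.

Second, let $s\notin S_y$. If $s\in B(S_y)$, then $c^*(s)\in S_y$, so $\delta_s>0$ and the term is $u_s$.
If $s\in M(S_y)$, the term is at least $-w_s$. In the remaining case it is $0$.

The integrand is therefore at least $\Gamma(S_y)\ge0$.
Finally, let $y$ lie strictly between the two smallest values of $Z$.
Every $s\notin S_y$ minimizes $Z$, so $\delta_s\ge0$ by (\ref{eq:step}), and no term is negative.
One of $S_y$ and its complement is a nonempty set without terminals, and it contains a node with no child in that set.
This node belongs to $A(S_y)\cup B(S_y)$, so its term is positive.
Hence the integral is positive.
\end{proof}

Denote by $\alpha_s$ the number of paths from $o$ to $s$, and consider the conditions
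\begin{align}
w_s&\ge\sum\{w_t: t\mbox{ is a parent of }s\}&&(s\in N)~,\label{eq:par}\\
u_s&\ge\sum\{w_t: s\succeq t,\ t\ne s\}&&(s\in N)~.\label{eq:anc}
\end{align}
\begin{prop}\label{pr:explicit}
A two-slope loss that satisfies {\rm(\ref{eq:par})} and {\rm(\ref{eq:anc})} is benign.
If every $s\in N$ has at least two children, then {\rm(\ref{eq:par})} is necessary, and hence so is $w_s\ge\alpha_sw_o$.
On $T_n$, both conditions are necessary.
\end{prop}
\begin{proof}
First, suppose $S$ contains no terminals, and let $P$ be the set of parents of nodes of $S$.
By (\ref{eq:par}), $\sum_Pw_s\le\sum_Sw_s$.
Since $M(S)\subseteq P\setminus S$ and $A(S)=S\setminus P$, we get $\Gamma(S)\ge0$.
Second, suppose $S$ contains the terminals.
From any node of $M(S)$, moving to children outside $S$ as long as possible leads to a node of $B(S)$.
Hence (\ref{eq:anc}) gives $\sum_{M(S)}w_s\le\sum_{B(S)}u_s$.

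For the necessity of (\ref{eq:par}), take $S=\{s\}$; then $w_s\ge\alpha_sw_o$ follows by induction.
For that of (\ref{eq:anc}) on $T_n$, take the complement of the path from $o$ to $s$.
\end{proof}

Thus, $\Psi$ is benign on $T_n$ if and only if $n\le2$.
Changing only the sampling probabilities of the sub-instances keeps $u_s=w_s$, and then (\ref{eq:anc}) forces $w_s\ge 2^{d(s)-1}w_o$, where $d(s)$ is the depth of $s$.
Giving every level the same total weight, $w_s=2^{-d(s)}$, violates (\ref{eq:par}) for $n\ge 2$ whatever $u$ is.
On the other hand, the loss $\Lambda$ of (\ref{eq:Lambda}) has $w_s=1$ and $u_s=d(s)+1$, so it is benign.

\subsection{Using one penalty at all the nodes}
Replacing the absolute value by another fixed function does not help.
\begin{theorem}
No penalty $\ell$ makes $\EE\sum_s\ell(\delta_s(V))$ benign on $T_n$ for infinitely many $n$.
If $\ell(z)=z^2$ for $z\le0$, then this loss is not benign for any $n\ge6$, regardless of the values of $\ell$ for $z>0$.
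\end{theorem}
\begin{proof}
Suppose the loss is benign on $T_n$, $n\ge2$, and denote $\omega(x)=|\ell'(-x)|$.
If $V^*=0$, then $L(tZ)$ cannot have a negative derivative at $t=1$, since $Z$ would be a local minimum on the segment $[0,Z]$.

Fix $x,y>0$ and a path $o,s_{n-1},\ldots,s_0$.
Let $Z(s_k)=ky$, $Z(o)=x+\eta$, and $Z=0$ elsewhere.
Let all the rewards be $0$, except that $r(o,s_{n-1})=\eta-(n-1)y<0$.
Then $V^*=0$, $\delta_o(Z)=-x$, and $\delta_{s_k}(tZ)=-ty$ for $k\ge1$, $t>0$. The other deviations vanish.
The derivative at $t=1$ is
$(n-1)y\,\omega(y)-\omega(x)\big((n-1)y-x-\eta\big)$.
Letting $\eta\to0$, we obtain
\[ \omega(y)\ge\omega(x)\Big(1-\frac{x}{(n-1)y}\Big)~. \]
For $\omega(x)=2x$ and $x=(n-1)y/2$, this says that $n\le5$.
If it holds for infinitely many $n$, then $\omega$ is a positive constant.
Proposition \ref{pr:test}, for the complement of the path $o,s_{n-1},\ldots,s_1$, then gives $\ell'(1)\ge(n-1)\omega$ for all these $n$, which is impossible.
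\end{proof}

\section{Models that need not contain the optimal value function}
In this section the recursion is a tree.
Denote by $\hat s$ the parent of $s$, and by $W_s$ the sum of the weights $w_t$ on the path from $o$ to $s$, including both ends.
With the convention $w_{\hat o}=W_{\hat o}=0$, the slacks in (\ref{eq:par}) and (\ref{eq:anc}) are
\[ a_s=w_s-w_{\hat s}~,\qquad \tau_s=u_s-W_{\hat s}~. \]
Also, denote
\[ K=\max_{s\in N}\ \max\{u_s+w_{\hat s}\,,\,W_s\}~. \]

\subsection{An inequality for gradients}
\begin{definition}\rm
A {\em gradient} of a two-slope loss at $V$ is a linear functional
\[ G(Z)=\EE\sum_s\sigma_s\big(Z(\pi(s))-Z(s)\big)~, \]
where, in every instance, $\pi(s)$ is greedy for $V$ and $\sigma_s\in[-w_s,u_s]$, with $\sigma_s=u_s$ if $\delta_s(V)>0$ and $\sigma_s=-w_s$ if $\delta_s(V)<0$.
A point $V$ of a convex model is {\em stationary} if for every $U$ in the model some gradient at $V$ satisfies $G(V-U)\le0$.
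\end{definition}
By piecewise linearity, for every $Z$ there is a gradient with $L(V+tZ)=L(V)+tG(Z)$ for all small $t>0$.
Hence every local minimum is stationary.

\begin{prop}\label{pr:key}
Suppose a two-slope loss has $a_s\ge0$ for every $s$.
For all value functions $U,V$ and every gradient $G$ at $V$, with $e=V-V^*$,
\[ G(V-U)~\ge~\EE\sum_s\big(a_s\,e^+(s)+\tau_s\,\delta_s^+(V)\big)-K\,\Psi(U)~. \]
\end{prop}
\begin{proof}
It suffices to consider one instance.
Let $Z=V-U$ and $D_s=Z(\pi(s))-Z(s)$, and write
\[ G(Z)=\sum_s(\sigma_s+w_s)D_s-\sum_sw_sD_s~. \]
Since $\pi(s)$ is greedy for $V$, we have $D_s\ge\delta_s(V)-\delta_s(U)$.
Also, $0\le\sigma_s+w_s\le u_s+w_s$ and $(\sigma_s+w_s)\delta_s(V)=(u_s+w_s)\delta_s^+(V)$. Therefore,
\begin{equation}\label{eq:first}
\sum_s(\sigma_s+w_s)D_s~\ge~\sum_s(u_s+w_s)\big(\delta_s^+(V)-\delta_s^+(U)\big)~.
\end{equation}
Every node has at most one parent, and $Z$ vanishes on the terminals.
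Hence $-\sum_sw_sD_s=\sum_s\nu_sZ(s)$, where $\nu_s=a_s$ if $s=\pi(\hat s)$ and $\nu_s=w_s$ otherwise.
In both cases $0\le a_s\le\nu_s\le w_s$.
Write $Z=e-e'$, where $e'=U-V^*$. By (\ref{eq:path}), applied to $V$ and to $U$,
\[ \nu_se(s)\ge a_se^+(s)-w_s\sum_{t\succeq s}\delta_t^+(V)~,\qquad
\nu_se'(s)\le w_s\sum_{t\succeq s}\delta_t^-(U)-a_s\delta_s^+(U)~. \]
Summing over $s$ and changing the order of summation, we get
\[ -\sum_sw_sD_s~\ge~\sum_s\big(a_se^+(s)-W_s\delta_s^+(V)-W_s\delta_s^-(U)+a_s\delta_s^+(U)\big)~. \]
Add (\ref{eq:first}).
The coefficient of $\delta_s^+(V)$ becomes $u_s+w_s-W_s=\tau_s$.
Those of $\delta_s^+(U)$ and $\delta_s^-(U)$ become $-(u_s+w_{\hat s})$ and $-W_s$, and both are at least $-K$.
\end{proof}

\begin{prop}\label{pr:three}
For every $V$, with $e=V-V^*$,
\begin{align*}
\Phi(V)&\le\EE\Big[e^+(o)+\sum_s\delta_s^+(V)\Big]~,\\
R(V)&\le\EE\sum_{s\ne o}\big(e^+(s)+\delta_s^+(V)\big)~,\\
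\Psi(V)&\le2\,\EE\sum_s\big(e^+(s)+\delta_s^+(V)\big)~.
\end{align*}
\end{prop}
\begin{proof}
The first inequality follows from (\ref{eq:path}).

The generated solution falls short of $V^*(o)$ by the sum of the terms $V^*(s)-r(s,\pi(s))-V^*(\pi(s))$ along its path.
A term vanishes if $\pi(s)=c^*(s)$.
Otherwise, since $\pi(s)$ is greedy, it is at most
\[ e(\pi(s))-e(c^*(s))~\le~ e^+(\pi(s))+\sum_{t\succeq c^*(s)}\delta_t^+(V)~. \]
The nodes $\pi(s)$ are distinct, and the sub-trees of these nodes $c^*(s)$ are disjoint. This gives the second inequality.

The map $c^*$ is one-to-one, so (\ref{eq:step}) gives
$\sum_s\delta_s\ge\sum_s(e(c^*(s))-e(s))\ge-\sum_se^+(s)$.
The third inequality follows from $|\delta_s|=2\delta_s^+-\delta_s$.
\end{proof}

\subsection{The best possible factors}
\begin{definition}\rm
For a loss $L$, denote by $\rho_\Phi(L)$ the least constant $\rho$ such that $\Phi(V)\le\rho\,\Psi(U)$ for every distribution, every convex model, every local minimum $V$ of $L$ in the model, and every $U$ in the model.
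If there is no such constant, then $\rho_\Phi(L)=\infty$.
Define $\rho_R(L)$ in the same way, with $R$ in place of $\Phi$.
\end{definition}
Denote
\[ m_\Phi=\min\Big\{w_o\,,\,\min_{s\in N}\tau_s\Big\}~,\qquad m_R=\min_{s\in N\setminus\{o\}}\min\{a_s,\tau_s\}~. \]
\begin{theorem}\label{th:ratio}
Let $L$ be any loss on $T_n$, $n\ge2$.
If some $a_s$ or $\tau_s$ is negative, then $\rho_\Phi(L)=\rho_R(L)=\infty$. Otherwise,
\[ \rho_\Phi(L)\ge K/m_\Phi\qquad\mbox{and}\qquad\rho_R(L)\ge K/m_R~, \]
where a fraction with denominator $0$ is infinite.
For a two-slope loss, both are equalities.
\end{theorem}
\begin{proof}
The upper bounds for a two-slope loss follow from Propositions \ref{pr:key} and \ref{pr:three}, since $G(V-U)\le0$ for some gradient at a local minimum.

For the lower bounds, suppose $\rho=\rho_\Phi(L)$ is finite.
By a {\em segment} we mean an instance with two value functions $U,V$ such that $L(U+t(V-U))$ has a derivative $\lambda$ at $t=1$.
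Take two segments, the first with $\lambda_1<0$ and the second with $U_2=V_2^*$.
We may assume that the instances are distinct, by adding a constant to one objective and to its estimates.
Give them probabilities $p_1,p_2>0$ with $p_1|\lambda_1|>p_2\lambda_2^+$, and let the model use the same $t\in[0,1]$ in both.
Then $t=1$ is a local minimum, so $p_2\Phi(V_2)\le\rho\,p_1\Psi(U_1)$.
Letting $p_1/p_2$ decrease to $\lambda_2^+/|\lambda_1|$, we obtain
\begin{equation}\label{eq:pair}
|\lambda_1|\,\Phi(V_2)~\le~\rho\,\Psi(U_1)\,\lambda_2^+~.
\end{equation}
If $\rho_R(L)$ is finite, the same holds with $R$ and $\rho_R(L)$.

For each $v\in N$ we construct four segments.
All have $U=0$ and $V=Z$, where $Z$ is the function of a test instance, and $o(1)$ refers to $\eta\to0$.
\begin{enumerate}
\item[(a)] Take $S=\{v\}$, and let $\pi$ follow the path from $o$ to $v$.
By Proposition \ref{pr:test}, $U=V^*$ and $\lambda/x\le|\ell_v'(-x)|-w_{\hat v}+o(1)$.
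If $v=o$, then $\Phi(Z)=x+o(1)$.
If $v\ne o$, the generated solution uses the arc $(\hat v,v)$, so $R(Z)\ge x-o(1)$.
\item[(b)] Let $S$ be the complement of the path from $o$ to $v$.
Then $U=V^*$, $\lambda/x\le\ell_v'(x)-W_{\hat v}+o(1)$, and $\Phi(Z)=x+o(1)$.
If $v\ne o$, then $o\in M(S)$, so also $R(Z)\ge x-o(1)$.
\item[(c)] In (a), add a constant to both rewards at $v$ so that $\delta_v(Z)=\eta$.
The constant is $x+o(1)$, so $\Psi(U)=x+o(1)$.
In the sum $\lambda=\sum_s\ell_s'(\delta_s(Z))D_s$ only the term of $v$ changes, and now $\lambda/x\le-u_v-w_{\hat v}+o(1)$.
\item[(d)] In (b), add a constant to both rewards at $v$ so that $\delta_v(Z)=-\eta$.
In the same way, $\Psi(U)=x+o(1)$ and $\lambda/x\le-w_v-W_{\hat v}+o(1)=-W_v+o(1)$.
\end{enumerate}
By choosing first $x$ and then $\eta$, the bounds on $\lambda/x$ in (a) and (b) can be made arbitrarily close to $a_v$ and $\tau_v$, respectively.

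Suppose $a_v<0$ or $\tau_v<0$. Then (a) or (b) gives a first segment with $\lambda_1<0$ and $\Psi(U_1)=0$.
This contradicts (\ref{eq:pair}), for $\Phi$ as well as for $R$, when the second segment is (b) at a node other than $o$.

Suppose now that all the slacks are nonnegative.
As the second segment, use (a) at $o$ or (b) at any node, whichever corresponds to $m_\Phi$.
Then (\ref{eq:pair}) gives, in the limit,
\[ |\lambda_1|\le\rho\,m_\Phi\,\Psi(U_1) \]
for every segment with $\lambda_1<0$.
Such segments exist: let $U_1$ and $V_1$ exceed $V^*$ at the root by $2$ and $1$, and agree with it elsewhere.
Hence $m_\Phi>0$, and so $K>0$.
Using (c) or (d) as the first segment, whichever corresponds to $K$, we get $K\le\rho\,m_\Phi$.
For $R$ the argument is the same, with (a) or (b) at a node $v\ne o$ as the second segment.
\end{proof}

For $\varepsilon>0$, denote by $\Lambda_\varepsilon$ the two-slope loss with $w_s=d(s)+\varepsilon$ and $u_s=W_{\hat s}+1$.
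\begin{theorem}\label{th:main}
On $T_n$, $n\ge2$, every loss $L$ satisfies
\[ \rho_\Phi(L)\ge n+1\qquad\mbox{and}\qquad\rho_R(L)\ge\frac{n(n-1)}2~. \]
Furthermore, $\rho_\Phi(\Lambda)=n+1$ and $\rho_R(\Lambda_\varepsilon)=n(n-1)/2+n\varepsilon$, whereas $\rho_\Phi(\Psi)=\rho_R(\Psi)=\infty$.
\end{theorem}
\begin{proof}
By Theorem \ref{th:ratio}, we may assume that all the slacks are nonnegative. For a node $v$ of depth $n-1$,
\[ K\ge u_v+w_{\hat v}=\tau_v+W_{\hat v}+w_{\hat v}\ge\tau_v+n\,w_o\ge(n+1)\,m_\Phi~. \]
Also, $w_s\ge d(s)\,m_R$ for every $s$, so $K\ge W_v\ge m_R\,n(n-1)/2$.

For $\Lambda$ we have $w_o=\tau_s=1$ and $K=n+1$.
For $\Lambda_\varepsilon$ we have $\tau_s=1$, and for $s\ne o$ also $a_s=1$ and $u_s+w_{\hat s}=W_s$.
Hence $K=n(n-1)/2+n\varepsilon$.
For $\Psi$, the children of the root have $\tau_s=0$.
\end{proof}

\begin{remark}\label{rem:general}\rm
The upper bounds in Theorem \ref{th:main} use only Propositions \ref{pr:key} and \ref{pr:three}, which were proved instance by instance.
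They therefore hold at all stationary points and on all trees of height at most $n$, and the tree may depend on the instance.

They also apply to a neural network $\theta\mapsto V_\theta$.
Suppose $\theta$ is an interior local minimum of $\Lambda(V_\theta)$ at which the network is differentiable, with Jacobian $J$.
Since $\Lambda$ is Lipschitz, $V_\theta$ is stationary in the affine model $\{V_\theta+Jz\}$. Hence
$\Phi(V_\theta)\le(n+1)\inf_z\Psi(V_\theta+Jz)$.
For convex losses, this comparison with the linearized network appears in \cite{kawaguchi}.
\end{remark}

\begin{remark}\rm
The lower bounds concern losses that depend on the deviations alone.
The linear-programming approach \cite{defarias,desai} uses the estimate itself, as in the convex objective
$F(V)=\EE[V(o)+2\sum_s\delta_s^+(V)]$.
By (\ref{eq:path}), $\Phi(V)\le F(V)-\EE V^*(o)\le2\Psi(V)$, so minimizers of $F$ achieve the factor $2$.
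However, the value of $F$ at $V^*$ is the unknown expected optimum, whereas $\Lambda$ vanishes at $V^*$ and is an upper bound on the error.
Theorem \ref{th:main} shows that no sum of penalties matches the factor of $F$.
\end{remark}

\subsection{Convergence of stochastic gradient}
Consider a linear model $V_\theta(s)=b(s)+\langle\theta,\varphi(s)\rangle$ on $T_n$.
Here $b$ and $\varphi$ may depend on the instance, both vanish on the terminals, and $\|\varphi(s)\|\le1$.
The parameter ranges over a closed convex set $\Theta$ of diameter at most $D$.
Denote the mean deviation by $\psi(\theta)=\Psi(V_\theta)/(2^n-1)$.

We use the loss $\Lambda_1$, for which $a_s=\tau_s=1$ and $K=n(n+1)/2$.
Start from any $\theta_1\in\Theta$.
At step $i$, sample an instance and a uniformly random $s\in N$.
Calculate $\pi(s)$ and $\sigma_s$ for $V_{\theta_i}$, with a fixed rule for ties, and let
$g_i=\sigma_s\big(\varphi(\pi(s))-\varphi(s)\big)$.
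Let $\theta_{i+1}$ be the projection of $\theta_i-\gamma g_i$ on $\Theta$.
\begin{theorem}
With $\gamma=D/(2K\sqrt T)$,
\[ \frac1T\sum_{i=1}^T\EE\,\psi(\theta_i)~\le~ n(n+1)\Big(\min_{\theta\in\Theta}\psi(\theta)+\frac{2D}{\sqrt T}\Big)~. \]
\end{theorem}
\begin{proof}
We follow the usual argument for projected gradient steps \cite{zinkevich}, with a gradient inequality in place of convexity, as in \cite{hardt}.
Fix $\theta\in\Theta$. Since $\|g_i\|\le2K$,
\[ \|\theta_{i+1}-\theta\|^2\le\|\theta_i-\theta\|^2-2\gamma\langle g_i,\theta_i-\theta\rangle+4\gamma^2K^2~. \]
Summation gives $\sum_{i=1}^T\langle g_i,\theta_i-\theta\rangle\le2KD\sqrt T$.
Given $\theta_i$, the expectation of the $i$th term is $G(V_{\theta_i}-V_\theta)/(2^n-1)$ for a gradient $G$ at $V_{\theta_i}$.
By Propositions \ref{pr:key} and \ref{pr:three}, this is at least $\psi(\theta_i)/2-K\psi(\theta)$. The claim follows.
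\end{proof}
In particular, if the model contains $V^*$, then $O(n^4D^2/\epsilon^2)$ steps bring the expected mean deviation of a random iterate below $\epsilon$, from any starting point and for any number of parameters.
This does not give a polynomial-time solver, since $\Phi$ is bounded by the total deviation rather than by the mean.

\section{Examples}
\subsection{Knapsack, satisfiability and maximum cut}
The recursions of \cite{mwds} for Maximum Weighted Satisfiability and Maximum Cut are instances on $T_n$.
The feasible partial packings of a Knapsack instance form a sub-tree of $T_n$.
By Remark \ref{rem:general}, for all three problems and every convex model, the local minima of $\Lambda$ satisfy $\Phi(V)\le(n+1)\inf\Psi$, and those of $\Lambda_1$ satisfy $R(V)\le\frac12n(n+1)\inf\Psi$.
The example of Remark \ref{rem:ex} is a Knapsack instance in which all the items fit.
Satisfiability with arbitrary Boolean functions represents every rational-valued $f$, and the inequalities that define our test instances are strict, so the lower bounds apply to that problem as well.

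\subsection{Maximum weighted independent set}
Fix a graph on $n$ vertices, with random real vertex weights $c_1,\ldots,c_n$.
In a sub-graph $H$, the recursion of \cite{mwds} either deletes the vertex $i$ of the highest index, or collects $c_i$ and deletes $i$ together with its neighbors.
Let $\alpha_H$ be the number of occurrences of $H$ in the resulting tree.
It is shown in \cite{mwds} that $\Phi(V)\le\EE\sum_H\alpha_H|\delta_H(V)|$.
By (\ref{eq:path}), this remains true with every $\alpha_H>0$ replaced by $1$.
For training, however, the multiplicities matter.
Denote by $\beta_H$ the sum of $d(s)+1$ over the occurrences $s$ of a nonempty $H$, so $\alpha_H\le\beta_H\le n\alpha_H$.
\begin{prop}
In every convex model, every local minimum $V$ of
$\EE\sum_H\big(\beta_H\delta_H^+(V)+\alpha_H\delta_H^-(V)\big)$ satisfies
\[ \Phi(V)\le(n+1)\inf_U\ \EE\sum_H\alpha_H|\delta_H(U)|~, \]
where $U$ ranges over the model.
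If the graph is the path $1,2,\ldots,n$, then every two-slope loss that is benign for its independent-set instances has $w_H\ge\alpha_Hw_o$ for every nonempty $H$ in the recursion.
\end{prop}
\begin{proof}
Give every occurrence of $H$ the value $V(H)$.
The model becomes a convex model on a tree of height at most $n$, and the loss becomes $\Lambda$.
Remark \ref{rem:general} gives the first claim.

For the path, the sub-graphs are the prefixes $P_k$, $0\le k\le n$.
For $k\ge2$ the children of $P_k$ are $P_{k-1}$ and $P_{k-2}$.
The only child of $P_1$ is $P_0$, so every test instance has $r(P_1,P_0)=0$.
Given a test instance, put $Y(P_0)=Y(P_1)=c_1=0$, and for $k\ge2$,
\[ Y(P_k)=Y(P_{k-1})-r(P_k,P_{k-1})~,\qquad c_k=r(P_k,P_{k-2})+Y(P_k)-Y(P_{k-2})~. \]
The deviations of $V+Y$ for the vertex weights $c$ equal those of $V$ for the rewards $r$.
Thus, every test instance is realized by vertex weights, and the proof of Theorem \ref{th:cut} shows that the cut condition is necessary.
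The cut $\{P_k\}$, $1\le k<n$, gives $w_{P_k}\ge w_{P_{k+1}}+w_{P_{k+2}}$, where $w_{P_{n+1}}=0$.
The numbers $\alpha_{P_k}$ satisfy this recurrence with equality, and $\alpha_{P_n}=1$.
\end{proof}
The path has only $n$ nonempty sub-instances, yet the weights of a benign two-slope loss must grow at least as fast as the Fibonacci numbers.

\end{document}
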